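# When Does Online Data Help? The Label Complexity of Preference Fine-tuning under Token-Level Coverage

Claude

*Autonomous unpublished manuscript*

## Abstract

Coverage is the standard explanation for the gap between online and offline preference fine-tuning. It is usually imposed on whole responses, where its cost is exponential in the response length $H$. We determine the label complexity when coverage is assumed only one token at a time. Consider any finite class of autoregressive policies that raise token probabilities by at most a factor $B$. Suppose that, at each position, the squared $L^p$ norm over prompts of the worst next-token error is at most $C$ times the mean squared error on reference data. The value of online data changes abruptly at $p=2$. For $p=2$, the minimax number of comparisons is $\exp\sqrt{2H\log B\log C}$. Plain offline DPO attains it, and no amount of interaction improves it. For every $p>2$, the minimax number with $T$ rounds of labels is $\exp\sqrt{2(H/T)\log B\log C}$, and iterated DPO attains it. With $H$ rounds and $2<p\le4$, it falls to $C^{p/(p-2)}$. The upper and lower bounds agree, including the constant in the exponent, up to polynomial prefactors and factors of order $H^2$ in $C$.

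## 1 Introduction

Song et al. (2024) proposed coverage as the concept that separates online from offline preference fine-tuning. They showed that Direct Preference Optimization (DPO; Rafailov et al., 2023) needs a global bound on density ratios, whereas online reinforcement learning from human feedback (RLHF) needs a local one. They also argued, through a one-step linear example, that function approximation lets a policy extrapolate beyond its data. Methods that collect new preference labels were left for future work.

Extrapolation is essential to this picture. A policy that changes each token probability by a factor $B$ can change a response probability by $B^H$. The summarization policies trained by Song et al. lie 27 to 69 nats from the reference, yet are learned from fewer than $e^{12}$ comparisons. Density ratios cannot account for this. Feature coverage could, but a language model is parameterized token by token, while a preference label scores the whole response. An error at one token can therefore be cancelled by errors at later tokens. This leads to our question:

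> *If the data cover the policy class at every token, how many comparisons are needed, and when does online data reduce that number?*

The answer depends on the number of moments $p$ with which coverage holds.

| Coverage | Rounds of labels | Minimax comparisons | Theorems |
|---|---|---|---|
| $p=2$ | any number | $\exp\sqrt{2H\log B\log C}$ | 4.1, 4.2(a) |
| $p>2$ | $T$ | $\exp\sqrt{2(H/T)\log B\log C}$ | 5.1, 5.2 |
| $2<p\le4$ | $H$ or more | $C^{p/(p-2)}$ | 5.1, 4.2(b) |

The table omits polynomial prefactors and factors of order $H^2$ in $C$. In the last row the prefactors do not depend on $C$. The theorems give the exact bounds and parameter ranges. Our contributions are as follows.

- **DPO extrapolates.** With token-level coverage, the factor $B^H$ is replaced by a subexponential one, for arbitrary finite policy classes.
- **Under second-moment coverage, online data does not improve the exponent.** The matching lower bound holds for every adaptive algorithm, even one that chooses its prompts and generates without limit.
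- **Under any higher moment, $T$ rounds divide the exponent by $\sqrt T$.** This is achieved without a reward model, a value function or an exploration bonus, and it is optimal. For $C=H^c$ with $c\ge3$, a polynomial label budget takes $\Theta(H/\log H)$ rounds.
- **Linear features do not remove the offline barrier.** It already occurs for softmax-linear policies with two parameters.

## 2 Related Work

**Coverage in preference fine-tuning.** Zhan et al. (2023), Liu et al. (2024) and Huang et al. (2024) weaken global coverage to single-policy coverage, still measured on whole responses. Jia et al. (2025) replace trajectory concentrability by state-action concentrability. When states are prefixes, these two coefficients coincide. In our setting the density-ratio coefficients can be as large as $B^H$.

**Online labels.** Kim et al. (2026) analyze on-policy DPO for policies that are log-linear in features of the whole response. They separate it from offline learning in the dependence on accuracy, and give a design that needs only two rounds. For general autoregressive classes, we show that no constant number of rounds gives a polynomial budget. Foster et al. (2025) obtain token-level guarantees when the optimal soft value function is linear. We assume only that the optimal policy is in the class.

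**Ideas that we build on.** Geometric error amplification under feature coverage is due to Wang, Foster and Kakade (2021). Jia et al. (2024) obtain lower bounds for trajectory data by stretching steps into blocks. Our hard instances use both ideas, together with combination locks. Our offline analysis uses multi-step importance weighting (Precup et al., 2000), although DPO computes no such weights. Learning backward from offline prefixes goes back to Bagnell et al. (2003), and Chang et al. (2024) use offline prefixes in RLHF. Grill et al. (2019) exploit second-order smoothness of regularized values. Wang, Wang and Kakade (2021) use hypercontractivity and an action gap to learn linear optimal value functions, which is the closest precedent for our use of higher moments.

## 3 Preliminaries

Prompts $x$ are drawn from a distribution $\rho$ on a finite set. A response is a string $y=(a_1,\dots,a_H)$ over a finite vocabulary, and $s_h=(x,a_1,\dots,a_{h-1})$ is its prefix at position $h$. We are given a reference policy $\pi_{\rm ref}$ and a finite class $\Pi$ of autoregressive policies, all with positive token probabilities. The objective is

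$$J(\pi)=\mathbb E_{x\sim\rho,\,y\sim\pi}[r^*(x,y)]-\beta\,\mathsf{KL}(\pi\|\pi_{\rm ref}),$$

where divergences are averaged over prompts. Its maximizer is $\pi^*\propto\pi_{\rm ref}e^{r^*/\beta}$, and the *regret* of $\pi$ is

$$J(\pi^*)-J(\pi)=\beta\,\mathsf{KL}(\pi\|\pi^*).\tag{1}$$

A comparison $(x,y,y')$ prefers $y$ with probability $\sigma(r^*(x,y)-r^*(x,y'))$, where $\sigma$ is the logistic function.

**Assumption 3.1 (Realizability).** $\|r^*\|_\infty\le R$ and $\pi^*\in\Pi$.

**DPO.** Given labeled triples $(x,y^+,y^-)$, DPO returns a maximizer over $\Pi$ of

$$\sum\log\sigma\Big(\beta\log\frac{\pi(y^+|x)}{\pi_{\rm ref}(y^+|x)}-\beta\log\frac{\pi(y^-|x)}{\pi_{\rm ref}(y^-|x)}\Big).$$

*Offline* DPO uses independent responses from $\pi_{\rm ref}$.

**$T$-round algorithms.** Such an algorithm submits $T$ batches of comparisons, at most $n$ in total, and then outputs any policy. Each batch may depend on earlier labels. In our lower bounds the algorithm knows $\rho$, $\pi_{\rm ref}$ and $\Pi$, and chooses prompts and responses freely. Unlabeled generations are therefore free. In particular, RLHF on a fixed dataset and the HyPO algorithm of Song et al. are one-round algorithms.

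## 4 Under Second-Moment Coverage, Offline DPO Matches Every Online Algorithm

For two policies $\pi,\pi'$, let $\Delta(s,a)=\log\frac{\pi(a|s)}{\pi'(a|s)}$. Define their worst and typical disagreement at position $h$ by

$$O_h(x)=\max_{s_h,a,a'}|\Delta(s_h,a)-\Delta(s_h,a')|,\qquad v_h^2=\mathbb E\big[(\Delta(s_h,a)-\Delta(s_h,a'))^2\big].$$

The maximum ranges over prefixes with prompt $x$. The expectation draws $s_h$ from $\rho$ and $\pi_{\rm ref}$, and then draws $a,a'$ independently from $\pi_{\rm ref}(\cdot|s_h)$. We write $\|\cdot\|_p$ for the $L^p(\rho)$ norm, with $p\in[2,\infty]$.

**Assumption 4.1 (Token-level coverage with $p$ moments).** There is $C\ge1$ such that $\|O_h\|_p^2\le Cv_h^2$ for all $\pi,\pi'\in\Pi$ and all $h$.

**Assumption 4.2 (Bounded token shifts).** There are $B>1$ and $V>0$ such that $\pi(a|s)\le B\pi_{\rm ref}(a|s)$ and $O_h\le V$ for all $\pi,\pi'\in\Pi$ and all $s,a,h$.

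The case $p=2$ is a token-level form of the global feature coverage used by Song et al.; see Section 6. Larger $p$ gives a stronger assumption.

Our upper bounds use the following quantities, where $\delta$ is a failure probability:

$$\gamma=4H\sqrt C,\qquad L(m)=\min\Big\{m-1,\Big\lceil\sqrt{m\log B/\log\gamma}\,\Big\rceil\Big\},\qquad A(m)=\gamma^{2L(m)},$$

$$Q=32e^{4R+2}H\max\{\beta^{-1},2HV\}^2\log(T|\Pi|/\delta).$$

Note that $A(1)=1$ and

$$A(m)\le16CH^2\exp\sqrt{2m\log B\,\log(16CH^2)}.\tag{2}$$

### 4.1 Token-Level Coverage Is Sufficient for DPO

**Theorem 4.1.** *Suppose Assumptions 3.1, 4.1 and 4.2 hold with $p=2$, and take $T=1$. With probability at least $1-\delta$, offline DPO with $n$ comparisons has regret at most $\beta HCQ\,A(H)/(2n)$.*

We prove two lemmas in a form that also serves Section 5. Fix $\pi\in\Pi$ and a policy $\tilde\pi$ with positive token probabilities. Let $\Delta,O_h,v_h$ refer to the pair $(\pi,\pi^*)$, and let $\tilde O_h$ refer to $(\tilde\pi,\pi^*)$. Let $\mu^k$ follow $\pi_{\rm ref}$ through position $k$ and $\tilde\pi$ afterwards, so that $\mu^H=\pi_{\rm ref}$. Put

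$$D(x,y)=\sum_h\Delta(s_h,a_h),\qquad \eta_k^2=\mathbb E_{x\sim\rho,\;y,y'\sim\mu^k}\big[(D(x,y)-D(x,y'))^2\big],$$

where $y,y'$ are independent given $x$. This is the error that the DPO loss controls.

**Lemma 4.1.** *For $h\ge1$ and $w\ge0$ with $h+w\le k$,*

$$v_h\le B^{w/2}\eta_k+2\sum_{h+w<i\le k}\|O_i\|_2+2\sum_{i>k}\big\|O_i\min\{1,O_i+\tilde O_i\}\big\|_2.$$

**Proof.** Let $G=\sum_{i\ge h}\Delta(s_i,a_i)$. For a prefix $s$ at position $h$, set

$$c(s)=\mathbb E_{\mu^k}[G\mid s],\qquad S(s,a)^2=\mathbb E_{\mu^k}[(G-c(s))^2\mid s,a].$$

For $\nu\in\{\pi,\pi^*\}$, continue from $(s,a)$ with $\nu$ at positions $h+1,\dots,h+w$ and with $\mu^k$ afterwards. Write $\mathbb E^\nu$ for the resulting expectation. This continuation has density at most $B^w$ with respect to $\mu^k$, so

$$|\mathbb E^\nu G-c(s)|\le B^{w/2}S(s,a).$$

Split $G$ into $\Delta(s,a)$, the next $w$ terms, and the remaining terms. By Lemma A.1, the expectation of the remaining terms has absolute value at most

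$$\tau(x)=\sum_{h+w<i\le k}O_i(x)+\sum_{i>k}O_i(x)\min\{1,O_i(x)+\tilde O_i(x)\}.$$

The middle $w$ terms form a log-likelihood ratio of $\pi$ to $\pi^*$. Their expectation is nonnegative for $\nu=\pi$ and nonpositive for $\nu=\pi^*$. Hence

$$\mathbb E^{\pi^*}G-\tau\le\Delta(s,a)\le\mathbb E^{\pi}G+\tau,$$

and so $|\Delta(s,a)-c(s)|\le B^{w/2}S(s,a)+\tau(x)$.

Now average over $(s,a)$ drawn from the reference. The law of total variance gives $\mathbb ES^2\le\mathbb E\operatorname{Var}_{\mu^k}(D\mid x)=\eta_k^2/2$. Also $v_h^2\le2\mathbb E(\Delta-c)^2$. Minkowski's inequality finishes the proof. ∎

A longer window costs more in importance weights but skips more of the later errors. We balance these by letting the windows grow linearly as we move backward.

**Lemma 4.2.** *Let $M\le H$ and $m$ be positive integers, and suppose $\eta_k\le\eta$ for all $k\ge M$. Suppose also that one of the following holds:*

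1. *$M=H$.*
2. *$2<p\le4$ and, with $\theta=\frac12\gamma^{-2/(p-2)}$, we have $2\sqrt C\eta\le\theta$ and $\|\tilde O_i\|_p\le\theta$ for all $i>M$.*

*Then $\|O_h\|_p^2\le4CA(m)\eta^2$ at every position $h>M-m$.*

**Proof.** Write $e_h=\|O_h\|_p$ and $u_j=2\sqrt C\eta\gamma^j$.

In case 2, let $q=2p/(p-2)$, so that $q\ge p$ and $1/p+1/q=1/2$. For $F\ge0$ we have $\|\min\{1,F\}\|_q\le\|F\|_p^{(p-2)/2}$. Therefore, if $i>M$ and $e_i\le u_0$, Hölder's inequality gives

$$\big\|O_i\min\{1,O_i+\tilde O_i\}\big\|_2\le e_i(2\theta)^{(p-2)/2}\le u_0/\gamma.\tag{3}$$

In case 1 there are no such $i$.

We argue by backward induction on $h$. For $h\ge M$, apply Lemma 4.1 with $k=h$ and $w=0$. Coverage and (3) give

$$e_h\le\sqrt C\,(\eta+2Hu_0/\gamma)=u_0.$$

Call these positions block $0$. Going backward from $M-1$, form blocks $j=1,2,\dots$ of lengths $w_j+1$, where $w_j=\lfloor2j\log\gamma/\log B\rfloor$. For $h$ in block $j$, take $k=M$ and $w=\min\{w_j,M-h\}$. Then $B^{w/2}\le\gamma^j$, and every position after $h+w$ is in a block of smaller index. Thus

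$$e_h\le\sqrt C\,(\gamma^j\eta+2Hu_{j-1})=u_j.$$

Blocks $1,\dots,L$ have total length at least $\max\{L,L^2\log\gamma/\log B\}$. For $L=L(m)$ this is at least $m-1$, so $e_h\le u_{L(m)}$ for all $h>M-m$. ∎

**Proof of Theorem 4.1.** By Lemma A.2, $\eta_H^2\le Q/n$ with probability at least $1-\delta$. Apply Lemma 4.2 with $M=m=H$. By (1), the chain rule and Lemma A.1,

$$J(\pi^*)-J(\pi)\le\frac\beta8\sum_h\|O_h\|_2^2,\tag{4}$$

which gives the claim. ∎

### 4.2 Online Data Cannot Improve the Exponent

In all our lower bounds, $B\ge2$ is an integer, $\pi_{\rm ref}$ is uniform on $B$ tokens, and $\beta$ is any positive number at most

$$\beta_0=\frac1{8H^2\log B}.$$

A *hard family* is a set of rewards sharing one $\rho$ and one $\Pi$, each satisfying Assumptions 3.1, 4.1 and 4.2 with $R=5$, $V=4/\beta$ and $\log|\Pi|\le4H\log B$. It *defeats* an algorithm if the algorithm has expected regret at least $1/4$ on some member.

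**Theorem 4.2.** *In each of the following cases, some hard family with coverage parameters $(p,C)$ defeats every algorithm that uses $n\ge1$ comparisons, regardless of its number of rounds.*

*(a) $p=2$, $C\ge576H^2$, and*

$$n\le\frac{\exp\sqrt{2H\log B\,\log(C/(288H^2))}}{64BC^3H^2}.$$

*(b) $2<p<\infty$, the number $N=(C/(1152H^2))^{p/(p-2)}$ is at most $2^{\sqrt{H/2}}$, and $n\le N/(24H)$.*

The proof is in Appendix B.1. Each prompt has a hidden type $j$. Its reward depends on the tokens in block $j$, but is paid only if block $j+1$ matches a secret string. The optimal policy thus reacts to every token of block $j$, although almost every queried response has reward zero. Type $j+1$ supplies the coverage that the lock of type $j$ requires. Under a second-moment condition, it can do so while being about $C/H^2$ times rarer.

## 5 Iterated DPO: With Any Higher Moment, Rounds Reduce the Exponent

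Suppose later tokens are generated by a nearly optimal policy. Their errors then affect earlier tokens only at second order. This gives no gain on rare prompts where the errors are large, and such prompts drive Theorem 4.2. Any moment above the second limits their weight, as (3) shows.

**Algorithm 1 (Iterated DPO with reference prefixes).** Start with $\pi_0=\pi_{\rm ref}$. For $t=1,\dots,T$:

1. Collect $n/T$ independent comparisons. For each, draw $x\sim\rho$ and $k$ uniformly from $\{1,\dots,H\}$. Generate two independent responses, using $\pi_{\rm ref}$ through position $k$ and $\pi_{t-1}$ afterwards.
2. Let $\pi_t$ be the DPO solution on this batch.

Return $\pi_T$.

**Theorem 5.1.** *Suppose Assumptions 3.1, 4.1 and 4.2 hold with $2<p\le4$. Let $1\le T\le H$ and $m=\lceil H/T\rceil$. If $n$ is a multiple of $T$ and*

$$n\ge16\,TCQ\,A(m)\,(16CH^2)^{2/(p-2)},$$

*then, with probability at least $1-\delta$, Algorithm 1 has regret at most $\beta HTCQ\,A(m)/(2n)$.*

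Coverage with $p>4$ implies coverage with $p=4$, so the theorem covers every $p>2$. For $T=H$ we have $A(m)=1$. The required budget is then $C^{p/(p-2)}$ times factors that involve neither $C$ nor $B$, matching Theorem 4.2(b).

**Proof.** Set $\eta^2=TQ/n$. By Lemma A.2 and a union bound, with probability at least $1-\delta$ we have $\eta_k\le\eta$ for every $k$ in every round. The condition on $n$ says exactly that $4CA(m)\eta^2\le\theta^2$.

We claim that after round $t$, $\|O_h\|_p^2\le4CA(m)\eta^2$ at every position $h>H-tm$. Apply Lemma 4.2 with $\pi=\pi_t$, $\tilde\pi=\pi_{t-1}$ and $M=\max\{1,H-(t-1)m\}$. Case 1 applies when $t=1$. When $t>1$, case 2 applies by the claim for round $t-1$. After round $T$ the claim covers all positions, and (4) finishes the proof. ∎

**Remark 5.1.** Suppose Assumptions 4.1 and 4.2 also hold with each member of $\Pi$ in place of $\pi_{\rm ref}$. Then the same proof applies to ordinary iterated DPO, which draws entire responses from $\pi_{t-1}$.

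### 5.1 The Dependence on the Number of Rounds Is Optimal

**Theorem 5.2.** *Let $C\ge\max\{3B,576H^2\}$ and $m=\lfloor(H-1)/T\rfloor$. Suppose*

$$1\le n\le\frac{\exp\sqrt{2m\log B\,\log(C/81)}}{64BC^3H^2}.$$

*Then some hard family with coverage parameters $(\infty,C)$ defeats every $T$-round algorithm that uses $n$ comparisons.*

The proof is in Appendix B.2. The response has $T$ segments, each with a secret optimal string. A segment cancels the reward earned in the preceding one unless its own string is followed for many consecutive tokens. One round of labels can therefore uncover only one segment.

To summarize, let $n^*(T)$ be the least budget with which a $T$-round algorithm achieves expected regret at most $1/5$ on all instances satisfying our assumptions with $R=5$, $\beta=\beta_0$, $V=4/\beta_0$ and $\log|\Pi|\le4H\log B$.

**Corollary 5.1.** *Fix an integer $B\ge2$ and $p\in[2,\infty]$. Put $m=H$ if $p=2$, and $m=H/T$ if $p>2$. As $H\to\infty$ with $C\ge H^3$ and $\log C=o(m)$,*

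$$(1-o(1))\sqrt{2m\log B\log(C/H^2)}\;\le\;\log n^*(T)\;\le\;(1+o(1))\sqrt{2m\log B\log(CH^2)}.$$

*If $p>2$ and $C=H^c$ for a fixed $c\ge3$, then $n^*(T)$ is polynomial when $T=\Omega(H/\log H)$ and superpolynomial when $T=o(H/\log H)$.*

**Proof.** Every policy in $\Pi$ has regret at most $\beta HV=4H$. So we may use the upper bounds with target regret $1/10$ and $\delta=1/(40H)$. Combine them with (2) and Theorems 4.2(a) and 5.2. Every prefactor has logarithm $O(\log C)$, which is $o(\sqrt{m\log C})$ when $\log C=o(m)$. When $C=H^c$ and $m=O(\log H)$, the bound (2) is polynomial. ∎

The two sides are asymptotically equal whenever $\log C/\log H\to\infty$.

## 6 Function Approximation Coverage: How Far Do Softmax-Linear Policies Extrapolate?

Consider policies $\pi_\vartheta(a|s)\propto\pi_{\rm ref}(a|s)e^{\vartheta^\top\phi(s,a)}$. Let $\Sigma_h$ be the second-moment matrix of $\phi(s_h,a)-\phi(s_h,a')$ under the reference, and define the leverage

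$$\kappa_h(x)=\max_{s_h,a,a'}\|\phi(s_h,a)-\phi(s_h,a')\|_{\Sigma_h^\dagger}.$$

Cauchy–Schwarz gives $O_h(x)\le\kappa_h(x)v_h$. Hence Assumption 4.1 holds with $C=\max_h\|\kappa_h\|_p^2$. The case $p=2$ bounds the expected squared leverage under all policies, as in the example of Song et al.

The constant need not grow with $H$. Suppose the logit corrections depend only on the position, the candidate token and the previous $k$ tokens, and that $\pi_{\rm ref}(a|s)\ge q$ everywhere. A maximizing configuration in $O_h$ then has probability at least $q^{k+2}$. So coverage holds with $p=\infty$ and $C=q^{-(k+2)}$.

In a one-step problem, feature coverage gives polynomial label complexity. For long responses it does not, even in dimension two.

**Proposition 6.1.** *Take $C$ and $n$ as in Theorem 5.2 with $T=1$. There is a feature map into $\mathbb R^2$ whose entire softmax-linear class satisfies Assumption 4.1 with parameters $(\infty,C)$. Two of its policies give a hard family that defeats every algorithm whose labels are $n$ comparisons of responses drawn from $\pi_{\rm ref}$.*

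The proof is in Appendix B.3.

## 7 Discussion

Under token-level coverage, online labels help because good continuations stop later errors from hiding earlier ones. In the worst case, this mechanism works precisely when coverage holds with more than two moments. Our results have several limitations.

- They count labels and assume that the DPO objective can be maximized. They do not address optimization or misspecification.
- The lower bounds use an inverse-polynomial $\beta$ and require $C\gtrsim H^2$. The exact power of $H$ inside the logarithm remains open.
- For $p>4$, we locate the fully online exponent of $C$ only between $p/(p-2)$ and $2$.
- The classes in Theorems 4.2 and 5.2 are not low-dimensional linear classes. Such structure may allow fewer rounds.

## A Auxiliary Lemmas

**Lemma A.1.** *Use the notation of Section 4.1. At a prefix $s$ at position $i$, we have $|\Delta(s,a)|\le O_i$, and both KL divergences between $\pi(\cdot|s)$ and $\pi^*(\cdot|s)$ are at most $O_i^2/8$. Moreover,*

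$$|\mathbb E_{a\sim\tilde\pi}\Delta(s,a)|\le O_i\min\{1,O_i+\tilde O_i\}.$$

**Proof.** Since $\mathbb E_{\pi^*}e^\Delta=1$, we have $\min_a\Delta\le0\le\max_a\Delta$, which gives the first claim. Hoeffding's lemma gives

$$\mathsf{KL}(\pi^*(\cdot|s)\|\pi(\cdot|s))=\log\mathbb E_{\pi^*}e^\Delta-\mathbb E_{\pi^*}\Delta\le O_i^2/8,$$

and the other direction is symmetric. Applying this to $\tilde\pi$, Pinsker's inequality gives $\mathsf{TV}(\tilde\pi(\cdot|s),\pi^*(\cdot|s))\le\tilde O_i/4$. Thus $|\mathbb E_{\tilde\pi}\Delta|\le O_i^2/8+O_i\tilde O_i/4$. It is also at most $O_i$. ∎

**Lemma A.2.** *Run DPO on $n'$ comparisons collected as in one round of Algorithm 1, with continuation policy $\tilde\pi$. With probability at least $1-\delta/T$, its output satisfies $\eta_k^2\le Q/n'$ for every $k$. Offline DPO is the case $\tilde\pi=\pi_{\rm ref}$.*

**Proof.** DPO is maximum likelihood for the labels. The true logit $\xi^*$ satisfies $|\xi^*|\le2R$. The logit of $\pi$ is $\xi^*+\beta Z$, where $Z=D(x,y)-D(x,y')$.

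Let $d_\pi^2$ be the expected squared Hellinger distance between the two label distributions, without the factor $1/2$. Apply Markov's inequality to the square root of the likelihood ratio. The probability that $\pi$ is at least as likely as $\pi^*$ is at most $(1-d_\pi^2/2)^{n'}$. By a union bound, with the stated probability the output satisfies

$$\mathbb E\big(\sigma(\xi^*+\beta Z)-\sigma(\xi^*)\big)^2\le d_\pi^2\le2\log(T|\Pi|/\delta)/n'.$$

Since $\sigma'(t)\ge e^{-|t|}/4$ and $|Z|\le2HV$,

$$|\sigma(\xi^*+\beta Z)-\sigma(\xi^*)|\ge\frac{e^{-2R-1}}4\min\{1,\beta|Z|\}\ge\frac{e^{-2R-1}|Z|}{4\max\{\beta^{-1},2HV\}}.$$

Finally, $\mathbb EZ^2=H^{-1}\sum_k\eta_k^2$. ∎

For the lower bounds, write $b=\log B$. Given $\lambda>0$ and an integer $L\ge1$, define block lengths

$$\ell_j=\lceil(L-j+1)\lambda/b\rceil\quad(1\le j\le L),\qquad \ell_0=\ell_1.\tag{5}$$

**Lemma A.3.** *Let $L=\lfloor\sqrt{2mb/\lambda}-2-b/\lambda\rfloor$. Then $e^{L\lambda}\ge e^{\sqrt{2mb\lambda}}/(Be^{3\lambda})$. If $L\ge1$, then $\sum_{j=0}^L\ell_j\le m$.*

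**Proof.** The first claim follows from $\lfloor t\rfloor\ge t-1$. For the second,

$$\sum_j\ell_j\le\frac{\lambda}{2b}L(L+3)+L+1\le\frac\lambda{2b}\Big(L+2+\frac b\lambda\Big)^2\le m.\qquad∎$$

We write $\operatorname{osc}F=\max F-\min F$. We also use two facts about independent uniform tokens $a,a'$.

- **(F1)** Exactly one of $a,a'$ lies in a given set of size $\lfloor B/2\rfloor$ with probability at least $4/9$.
- **(F2)** $\mathbb E(F(a)-F(a'))^2=2\operatorname{Var}F\ge(\operatorname{osc}F)^2/B$. To see this, keep only the two extreme terms of the variance.

## B Missing Proofs

### B.1 Proof of Theorem 4.2

Fix integers $\Gamma\ge2$ and $L\ge1$. Take the lengths (5) with $\lambda=\log\Gamma$, and suppose that they sum to at most $H$. Let $I_0,\dots,I_L$ be consecutive blocks of positions with these lengths. We construct a family that satisfies coverage with constant

$$144H^2\Gamma\,(4\Gamma^L)^{1-2/p}\tag{6}$$

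and defeats every algorithm with $1\le n\le\Gamma^L/(12H)$.

**Construction.** Form a set $\Omega$ as follows. For every $j\in\{0,\dots,L\}$ and every string $z$ of length $H$, include $\Gamma^{L-j}$ elements with *type* $j$ and *secret* $z$. Then double the size of $\Omega$ by adding *null* elements. The fraction of type $j$ is $q_j=q_0\Gamma^{-j}$, where $1/4\le q_0\le1/2$.

Prompts are permutations of $\Omega$, and $\rho$ is uniform. Fix a set $E$ of $\lfloor B/2\rfloor$ tokens. For $\omega\in\Omega$, set $r_\omega(x,y)=0$ if $x(\omega)$ is null. If $x(\omega)$ has type $j$ and secret $z$, set

$$r_\omega(x,y)=\frac{|\{h\in I_j:a_h\in E\}|}{\ell_j}\cdot\mathbf 1\{y=z\text{ on }I_{j+1}\},$$

where the indicator equals $1$ for $j=L$. Let $\Pi$ consist of the optimal policies $\pi_\omega$ of these rewards. Realizability is immediate. Also $|\Pi|\le4\Gamma^LB^H\le4B^{2H}$, because $\Gamma^L\le B^{\ell_1}$.

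**Coverage.** Let $U_\omega(s)=\beta\log\mathbb E_{\pi_{\rm ref}}[e^{r_\omega/\beta}\mid s]\in[0,1]$. Then

$$\beta\log\frac{\pi_\omega(a|s)}{\pi_{\rm ref}(a|s)}=U_\omega(s,a)-U_\omega(s).$$

Moreover, $U_\omega(s)$ lies below the largest reward attainable from $s$ by at most $\beta Hb\le1/(8H)$.

Fix $\omega\ne\omega'$. Outside the blocks both policies are uniform, so take $h\in I_j$. The function $U_\omega(s_h,\cdot)$ is constant unless $x(\omega)$ has type $j-1$ or $j$, and its oscillation is always at most $1$. The same holds for $\omega'$. Hence $O_h\le2/\beta$ and

$$\beta^2\|O_h\|_p^2\le4(2\Gamma q_j)^{2/p}\le8\Gamma q_j^{2/p}.$$

With probability at least $q_j/2$, the element $x(\omega)$ has type $j$ and $x(\omega')$ is null. On this event, at every prefix at position $h$, choosing a token in $E$ rather than outside $E$ raises the largest attainable reward by $1/\ell_j\ge1/H$. It therefore raises $U_\omega$ by at least $1/(2H)$. By (F1),

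$$\beta^2v_h^2\ge\frac{q_j}2\cdot\frac49\cdot\frac1{4H^2}=\frac{q_j}{18H^2}.$$

Since $q_j\ge\Gamma^{-L}/4$, this proves (6).

**Regret.** Draw $\omega$ uniformly. For any fixed $(x,y)$, the element $x(\omega)$ is uniform on $\Omega$. By (5) and $L+1\le H$,

$$\Pr[r_\omega(x,y)\ne0]\le\sum_{j<L}q_jB^{-\ell_{j+1}}+q_L\le H\Gamma^{-L}/2.$$

Consider a run of the algorithm in which all labels are fair coins. Its queries and output are independent of $\omega$. Couple it with the real run so that they agree until a queried response has nonzero reward. They differ with probability at most $nH\Gamma^{-L}$. Since rewards lie in $[0,1]$, the real output $\hat\pi$ satisfies

$$\mathbb EJ(\hat\pi)\le(n+\tfrac12)H\Gamma^{-L}\le\tfrac18.$$

Half of the prompts admit reward $1$, so $J(\pi_\omega)\ge\frac12-\beta Hb\ge\frac38$. The average regret is thus at least $1/4$.

**Parameters.** For (a), take $\Gamma=\lceil C/(288H^2)\rceil$, so that (6) is at most $C$. Take $L$ from Lemma A.3 with $m=H$. The bound on $n$ gives $\Gamma^L\ge64nH^2$. In particular $L\ge1$, and the blocks fit.

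For (b), take $\Gamma=2$ and $L=\lfloor\log_2N\rfloor$. Then $2^L\ge N/2\ge12nH$, and (6) is at most $1152H^2N^{1-2/p}=C$. The total length is at most $L(L+3)/2\le2L^2\le H$. ∎

### B.2 Proof of Theorem 5.2

Set $K=\sqrt C/9\ge2$ and $\lambda=2\log K$, and take $L$ from Lemma A.3. The bound on $n$ gives

$$e^{L\lambda}\ge64nH^2,\tag{7}$$

so $L\ge1$. Put $g=1/H$ and $d_j=(g/4)K^{-j}$.

**Construction.** Identify the tokens with $\mathbb Z_B$. Segment $0$ is position $1$. It is followed by segments $1,\dots,T$, each made of blocks $0,\dots,L$ with lengths (5). They fit by Lemma A.3. All policies are uniform on any remaining positions.

A hypothesis is a string $z=(z^0,\dots,z^T)$ on these segments. A token at position $h$ *matches* if it equals $z_h$, and *deviates* otherwise. For a response $y$, let $c_0=\mathbf 1\{a_1=z^0\}$. For $t\ge1$, let $c_t$ be $g$ times the number of matches in segment $t$. Each $c_t$ lies in $[0,1]$.

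A prompt contains an independent uniform sign for every $t\ge1$ and every possible pair $(z^{t-1},z^t)$. Let $\chi_t$ be the sign selected by $z$.

Within a segment, block $j$ has a register that starts at $0$. It switches between $0$ and $d_j$ whenever a token of that block satisfies $a_h-z_h\in\{1,\dots,\lfloor B/2\rfloor\}$. Let $P_j$ be its final value. For a token $a$ in block $j$, define

$$\psi(s,a)=(\text{change in the register})-P_{j-1}\,\mathbf 1\{a\text{ is the first deviation in block }j\},$$

with $P_{-1}=0$. Then $|\psi|\le g/2$. For $j\ge1$ we also have $|\psi|\le\frac32Kd_j$.

Set $f_z(s,a)=0$ for a matching token, and $f_z=-1$ for a deviation at position $1$. For a deviation in segment $t\ge1$, set

$$f_z(s,a)=-g-c_{t-1}\,\mathbf 1\{a\text{ is the first deviation in block }0\}+\chi_t\psi(s,a).$$

On segment $t$, this depends on $z$ only through $(z^{t-1},z^t)$. Every deviation has $-2\le f_z\le-g/2$. Let $\pi_z(a|s)\propto e^{f_z(s,a)/\beta}$, let $\Pi=\{\pi_z\}$, and define

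$$r_z=\sum_hf_z(s_h,a_h)-\zeta,\qquad \zeta=\beta\sum_h\log\sum_ae^{f_z(s_h,a)/\beta},$$

with both sums over the positions of the segments. Up to a constant, $r_z=\beta\log\pi_z(y|x)$, so $\pi_z$ is optimal for $r_z$. Since $\beta\le\beta_0$ and $L\lambda\le Hb$,

$$0\le\zeta\le\beta HBe^{-1/(2\beta H)}\le B^{-H}\le e^{-L\lambda}.$$

Also $\sum_tc_t\le2$, so $|r_z|\le1+\frac32+2+\zeta\le5$. Finally, $|\Pi|\le B^H$ and $O_h\le4/\beta$.

**Coverage.** Fix $z\ne z'$. Up to a function of $s$, we have $\beta\Delta=f_z-f_{z'}$. At position $1$, (F2) gives coverage constant $B$.

Now take $h$ in block $j$ of segment $t$. If the hypotheses agree on segments $t-1$ and $t$, then $\Delta=0$. Otherwise their signs are independent, and both are independent of the reference tokens. So $\beta^2v_h^2$ is a sum of three nonnegative contributions: one from the terms without a sign, and one from each $\psi$ term.

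The values of $\psi$ at a switching and a nonswitching token differ by at least $d_j$. Indeed, the difference is $\pm d_j$ or $\pm d_j-d_{j-1}$, and $d_{j-1}\ge2d_j$. By (F1), $\beta^2v_h^2\ge\frac49d_j^2$. There are three cases.

- If $j=0$, then $\beta O_h\le4$, so $O_h^2\le576H^2v_h^2$.
- If $j\ge1$ and $z_h=z'_h$, the $-g$ terms cancel. Then $\beta O_h\le6Kd_j$, so $O_h^2\le81K^2v_h^2$.
- If $j\ge1$ and $z_h\ne z'_h$, then $\beta O_h\le3g$. The terms without a sign have oscillation $2g$, so (F2) gives $\beta^2v_h^2\ge4g^2/B$. Hence $O_h^2\le3Bv_h^2$.

Coverage therefore holds with parameters $(\infty,C)$.

**Cancellation.** Let $N_{u,j}$ indicate that $y$ has no deviation in block $j$ of segment $u$, and let $P_{u,j}$ be that block's final register. For $1\le t\le T$, define

$$r^{(t)}=c_t+\sum_{h\text{ in segments after }t}f_z(s_h,a_h).$$

This depends on $z$ only through $z^t,\dots,z^T$. In each segment $u$, the basic penalties ($-1$ or $-g$) sum to $c_u$ plus a constant. Summing over segments $0,\dots,t$ therefore gives $r_z=r^{(t)}+\mathcal E_t+\text{const}$, where

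$$\mathcal E_t=\sum_{u=1}^t\Big[c_{u-1}N_{u,0}+\chi_u\Big(P_{u,L}+\sum_{j=1}^LP_{u,j-1}N_{u,j}\Big)\Big]-\zeta.$$

Fix $(x,y)$ and $z^{t+1},\dots,z^T$, and let $z^0,\dots,z^t$ be uniform. Then $\mathbb EN_{u,j}=B^{-\ell_j}$. By (5) and $d_j^2\le e^{-j\lambda}$, every term of $\mathcal E_t$ has root mean square at most $e^{-L\lambda/2}$. There are at most $T(L+2)+1\le2H$ terms, so

$$(\mathbb E\,\mathcal E_t^2)^{1/2}\le2He^{-L\lambda/2}.\tag{8}$$

**Regret.** Draw $z$ uniformly. In an *ideal* run, answer round $k$ using the reward $r^{(t)}$ with $t=T-k+1$. The labels from earlier rounds involve only $z^{t+1},\dots,z^T$. Condition on those strings, those labels and the algorithm's randomness. The batch of round $k$ is then fixed and $z^0,\dots,z^t$ are uniform, so (8) applies to every queried response.

The KL divergence between Bernoulli distributions with logits $\xi,\xi'$ is at most $(\xi-\xi')^2/8$. Apply the chain rule to the joint laws of $z$ and the transcript. By (7) and (8),

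$$\mathsf{KL}(\text{ideal}\,\|\,\text{real})\le\frac n8\big(4He^{-L\lambda/2}\big)^2\le\frac1{32}.$$

By Pinsker's inequality, their total variation distance is at most $1/8$.

Let $W\in[0,1]$ be the probability that the output $\hat\pi$ deviates at position $1$. The ideal output is independent of $z^0$, so there $\mathbb EW=1-1/B\ge1/2$. In the real run, therefore, $\mathbb EW\ge3/8$. A deviating first token has probability at most $e^{-1/\beta}$ under $\pi_z$, and $\hat\pi$ has entropy at most $Hb$. By (1), the regret is at least $W-\beta Hb\ge W-1/8$. Its expectation is at least $1/4$. ∎

### B.3 Proof of Proposition 6.1

Use the construction of Appendix B.2 with $T=1$. Choose $z,z'$ that differ only at position $1$, and let $\phi=(f_z,f_{z'})/\beta$, extended by zero to unused positions. The parameters $(1,0)$ and $(0,1)$ give $\pi_z$ and $\pi_{z'}$.

For $F=\vartheta_1f_z+\vartheta_2f_{z'}$, write $v(F)^2=\mathbb E(F(s_h,a)-F(s_h,a'))^2$. We must show $(\operatorname{osc}F(s_h,\cdot))^2\le Cv(F)^2$ at every prefix. At position $1$ this follows from (F2). On segment $1$ the two signs are independent, so we can decompose $v(F)^2$ as before.

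In block $0$, we have $(\operatorname{osc}F)^2\le8\|\vartheta\|^2$ and $v(F)^2\ge\|\vartheta\|^2/(36H^2)$. In block $j\ge1$,

$$(\operatorname{osc}F)^2\le2g^2(\vartheta_1+\vartheta_2)^2+36K^2d_j^2\|\vartheta\|^2,\qquad v(F)^2\ge\frac{g^2(\vartheta_1+\vartheta_2)^2}B+\frac49d_j^2\|\vartheta\|^2.$$

The coverage constant is thus at most $\max\{2B,288H^2,81K^2\}=C$.

For uniformly drawn responses, $\mathbb EN_{1,j}=B^{-\ell_j}$ under either hypothesis, so (8) still holds. The ideal reward $r^{(1)}=c_1$ is the same for $z$ and $z'$. Under a uniform choice between them, the ideal output has $\mathbb EW\ge1/2$. The regret argument of Appendix B.2 now applies unchanged. ∎
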